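# A SHORT PROOF OF A BERNSTEIN-TYPE INEQUALITY FOR ROBUST ESTIMATION IN HIGH DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The theory of Huber estimation for high-dimensional time series in Zhang (2021) rests on a Bernstein-type inequality for bounded processes with geometrically decaying functional dependence measures. We prove this inequality by adding one observation at a time to the moment generating function. The argument consists of three $L^2$ estimates, and uses no blocking and no earlier concentration inequality. It recovers the original theorem with its explicit constants, and shows that both the factor $(\log n)^2$ and the additive term $M^2$ can be deleted. The deviation bounds for the Huber mean estimator follow, both as originally stated and without their logarithmic loss.

**Key words and phrases:** Bernstein-type inequality, functional dependence measure, geometric moment contraction, high dimensional time series, Huber estimation.

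## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be consecutive observations of a stationary time series whose mean $\mu$ is to be estimated, possibly with $p\gg n$. When the tails are heavy, a standard choice is the estimator of Huber (1964). Its $j$th coordinate $\hat\mu_j^H$ solves

$$\sum_{i=1}^n\varphi_\kappa(\mathbf x_{ij}-\theta)=0,\qquad \varphi_\kappa(x)=(x\wedge\kappa)\vee(-\kappa).\tag{1.1}$$

For independent data, see Catoni (2012) and Fan, Li and Wang (2017). The summands in (1.1) are bounded, so the essential task under dependence is to prove a Bernstein inequality. Theorem 1 of Zhang (2021) provides one for causal functions of independent and identically distributed (i.i.d.) innovations. It underlies that paper's results on means, covariance matrices and precision matrices, and it is the theorem we reprove.

Its closest predecessor is the inequality of Merlevède, Peligrad and Rio (2009) for strongly mixing sequences. Their proof first treats small arguments of the Laplace transform by alternating blocks. It then decouples the sum recursively over a Cantor-like set, repeats the construction on the deleted gaps, and aggregates about $\log n$ pieces. The resulting bound contains a factor $(\log n)^2$. Zhang's inequality has the same form, with constants of the same structure. Its proof is in a supplement that we have not been able to consult.

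The logarithmic factor has been avoided under additional structure. For Markov chains with a suitable gap, see Jiang, Sun and Fan (2018), Huang and Li (2024) and Zhu (2026). Liu and Zhang (2025) remove it for bounded Lipschitz functions of linear processes. Xu et al. (2026) treat nonstationary processes and remove the logarithmic loss in the linear case by a martingale argument, which they note appears difficult to extend to nonlinear processes.

We show that the general nonlinear case follows from a short induction on $n$, with no logarithmic factor. Section 2 states the inequality and the original theorem, which it implies. Section 3 treats the Huber estimator. Complete proofs are in the Supplementary Material below, and Section S1 alone contains the whole proof of the inequality.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable and $|v|_\infty=\max_j|v_j|$ for a vector. For $\rho\in(0,1)$, put

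$$a=\log(\rho^{-1}),\qquad C_\rho=\frac{(1+\sqrt\rho)^3}{\rho(1-\rho)}.$$

## 2. Bernstein-type Inequality under Functional Dependence

Let $\varepsilon_0'$ and $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. random elements. For a measurable real function $h$, let

$$X_i=h(\varepsilon_i,\varepsilon_{i-1},\dots),\qquad S_n=\sum_{i=1}^nX_i.\tag{2.1}$$

Write $X_{i,\{0\}}$ for the variable obtained from $X_i$ by substituting $\varepsilon_0'$ for $\varepsilon_0$. The functional dependence measure of Wu (2005) and the dependence-adjusted moment of Zhang (2021) are

$$\delta_{i,q}=\|X_i-X_{i,\{0\}}\|_q,\qquad \|X_\cdot\|_q=\sup_{m\ge0}\rho^{-m}\sum_{i\ge m}\delta_{i,q}.$$

**Theorem 1.** *Suppose that the process (2.1) satisfies $\mathbb EX_i=0$, $|X_i|\le M$, and $\|X_\cdot\|_2<\infty$ for some $\rho\in(0,1)$. For every $n\ge1$ and $0<t\le a/M$,*

$$\log\mathbb E\exp(tS_n)\le C_\rho\,n\,t^2\|X_\cdot\|_2^2.\tag{2.2}$$

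*Consequently, for every $x>0$,*

$$\mathbb P(S_n\ge x)\le\exp\left\{-\frac{x^2}{4C_\rho n\|X_\cdot\|_2^2+2Mx/a}\right\}.\tag{2.3}$$

The constants in the original theorem are

$$C_1=2\max\left\{\frac{e^4-5}{4},\frac1{\rho(1-\rho)a}\right\}(8\vee a)^2,\qquad C_2=\max\left\{\frac1{c\log2},\,1,\,\frac a8\right\},$$

where $c=(a/8)\wedge\sqrt{a(\log 2)/4}$. They satisfy

$$C_1\ge5C_\rho,\qquad C_2\ge8/a,\tag{2.4}$$

so Theorem 1 contains that theorem for every value of $\rho$.

**Corollary 1** (Theorem 1 of Zhang (2021)). *Under the conditions of Theorem 1, let $n\ge4$. For $0<t<(C_2M)^{-1}(\log n)^{-2}$ and $x>0$,*

$$\log\mathbb E\exp(tS_n)\le\frac{C_1t^2(n\|X_\cdot\|_2^2+M^2)}{1-C_2tM(\log n)^2},$$

$$\mathbb P(S_n\ge x)\le\exp\left\{-\frac{x^2}{4C_1(n\|X_\cdot\|_2^2+M^2)+2C_2M(\log n)^2x}\right\}.$$

The further condition $n\ge a/2$ in the original statement is not needed.

**Remark 1** (Idea of the proof). We expand $X_n$ into centered terms, the $m$th of which involves only the latest $m+1$ innovations and has $L^2$ norm at most $\delta_{m,2}$. This term is exactly independent of $S_{n-m-1}$. Replacing $e^{tS_n/2}$ by $e^{tS_{n-m-1}/2}$ costs a factor of at most $e^{tM(m+1)/2}$, which the decay of $\delta_{m,2}$ absorbs when $tM\le a$. Each lag is handled at its own length, so no block size depending on $n$ is ever chosen.

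**Remark 2** (Origin of the ingredients). The expansion by conditioning on recent innovations is standard; see Liu, Xiao and Wu (2013). Subtracting the part of a sum that is independent of a given centered term goes back to Stein (1972) and Tikhomirov (1980), and Chatterjee (2007) applies Stein's method to moment generating functions. Estimating $e^{tS_n/2}$ in $L^2$ is familiar from the derivation of concentration from Poincaré inequalities (Aida and Stroock (1994)). Our contribution is the combination (S.1)–(S.3), which closes the induction using only second-order dependence measures.

**Remark 3** (Scope). As in Zhang (2021), the Gaussian term in (2.3) involves $\|X_\cdot\|_2^2$ rather than the long-run variance. The proof uses the independence of the innovations, and we make no claim about general strongly mixing sequences.

## 3. Huber Estimation of Mean Vectors

Suppose that each coordinate process $(\mathbf x_{ij})_{i\in\mathbb Z}$ has the form (2.1), with mean $\mu_j$ and dependence measures $\delta_{i,q,j}$. Let $\hat\mu_j^H$ be any measurable solution of (1.1).

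**Assumption 1.** There are $\epsilon\in(0,1]$, $\rho\in(0,1)$ and $\sigma,D>0$ such that, for all $1\le j\le p$ and $m\ge0$,

$$\|\mathbf x_{ij}-\mu_j\|_{1+\epsilon}\le\sigma,\qquad\sum_{i\ge m}\delta_{i,1+\epsilon,j}^{(1+\epsilon)/2}\le D\rho^m.$$

This covers both parts of Assumption 2 of Zhang (2021). In the notation used there, take $(\sigma,D)=(\sigma_2,\|\mathbf x_\cdot\|_2)$ if $\epsilon=1$, and $(\sigma,D)=(\sigma_{1+\epsilon},\|\mathbf x_\cdot^*\|_{1+\epsilon})$ if $\epsilon<1$.

**Theorem 2.** *Under Assumption 1, let $\kappa,u,y>0$ satisfy*

$$\frac{2^\epsilon\sigma^{1+\epsilon}}{\kappa^\epsilon}+2D\sqrt{\frac{C_\rho(2\kappa)^{1-\epsilon}y}{n}}+\frac{4\kappa y}{an}\ \le\ u\ \le\ \frac\kappa2.\tag{3.1}$$

*Then $\mathbb P(|\hat\mu_j^H-\mu_j|\ge u)\le2e^{-y}$ for each $j$.*

The original tuning of $\kappa$ gives the original bounds. Put $\mathcal C_1=4(\sqrt{C_1}+C_2)^{1/2}$, $\mathcal C_2=\sqrt{C_1}$ and $\mathcal C_3=C_1/2+\sqrt{C_1}+C_2$.

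**Corollary 2** (Theorems 2 and 3 of Zhang (2021)). *Under Assumption 1, let $n\ge4$, $p\ge3$ and $\tau>0$, and write $\ell=\log n$.*

*(i) Let $\epsilon=1$, $\sigma^*\ge\sigma$ and $0<x\le1/e$. Suppose that $L=\log(1/x)$ satisfies $\mathcal C_1L(\mathcal C_1\ell^2+\mathcal C_2\ell D/\sigma)\le4n$, and set*

$$\kappa=\frac{8\sigma^*}{\mathcal C_1\ell}\sqrt{\frac nL},\qquad u=(\mathcal C_1\sigma^*\ell+\mathcal C_2D)\sqrt{\frac Ln}.$$

*Then $\mathbb P(|\hat\mu_j^H-\mu_j|\ge u)\le2e^{-1/4}x$ for each $j$. If $x=p^{-\tau-1}$, then $\mathbb P(|\hat\mu^H-\mu|_\infty\ge u)\le2e^{-1/4}p^{-\tau}$.*

*(ii) Let $\epsilon<1$ and $K_\epsilon^{1+\epsilon}\ge2^{-\epsilon}D^2+(2+2^\epsilon/\epsilon)\sigma^{1+\epsilon}$. Suppose that $\eta=(\tau+1)\mathcal C_3\ell^2(\log p)/n\le1/4$, and set $\kappa=K_\epsilon\eta^{-1/(1+\epsilon)}$. Then*

$$\mathbb P\left(|\hat\mu^H-\mu|_\infty\ge2K_\epsilon\eta^{\epsilon/(1+\epsilon)}\right)\le2e^{-1/4}p^{-\tau}.$$

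A different tuning removes $\log n$ from the rates.

**Corollary 3.** *Under Assumption 1, let $G^{1+\epsilon}\ge\sigma^{1+\epsilon}+D^2$, and let $y>0$ satisfy $\eta=C_\rho y/n\le1/18$. For $\kappa=G\eta^{-1/(1+\epsilon)}$,*

$$\mathbb P\left(|\hat\mu^H-\mu|_\infty\ge9G\eta^{\epsilon/(1+\epsilon)}\right)\le2pe^{-y}.$$

**Remark 4.** For fixed $\rho$ and $G$, the choice $y=(\tau+1)\log p$ gives the rate $((\log p)/n)^{\epsilon/(1+\epsilon)}$ whenever $\log p=o(n)$. At $\epsilon=1$, this is the rate obtained by Fan, Li and Wang (2017) for i.i.d. data and by Liu and Zhang (2025) for linear processes.

## Supplementary Material

### S1. Proofs for Section 2

**Proof of Theorem 1.** Write $\delta_m=\delta_{m,2}$ and $r=\rho^{-1/2}$, and define the convergent series

$$A=\sum_{m\ge0}r^{m+1}\delta_m,\qquad B=\sum_{m\ge0}(m+1)r^{m+1}\delta_m.$$

Let $W_k=e^{tS_k/2}$, with $W_k=1$ for $k\le0$. Since $tM\le a$, we have $W_k\le rW_{k-1}$ for every $k$. Fix $n\ge1$ and put $N=\max_{k<n}\|W_k\|_2$.

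For $m\ge0$, let

$$Y_{k,m}=\mathbb E(X_k\mid\varepsilon_k,\dots,\varepsilon_{k-m})-\mathbb E(X_k\mid\varepsilon_k,\dots,\varepsilon_{k-m+1}),$$

where the second term is $\mathbb EX_k=0$ if $m=0$. By martingale convergence, $X_k=\sum_{m\ge0}Y_{k,m}$ in $L^2$. Since $Y_{m,m}=\mathbb E(X_m-X_{m,\{0\}}\mid\varepsilon_m,\dots,\varepsilon_0)$, stationarity and Jensen's inequality give $\|Y_{k,m}\|_2\le\delta_m$. Moreover, $Y_{k,m}$ is centered and independent of $W_{k-m-1}$. Hence, for $k\le n$,

$$\Big\|Y_{k,m}\max_{k-m-1\le j\le k}W_j\Big\|_2\le r^{m+1}\|Y_{k,m}W_{k-m-1}\|_2\le r^{m+1}\delta_mN.\tag{S.1}$$

Apply the mean value theorem, expand $X_k$, and sum (S.1) over $m$. For $k\le n$, this gives

$$\|W_k-W_{k-1}\|_2\le\frac t2\,\big\|X_k\,(W_{k-1}\vee W_k)\big\|_2\le\frac t2AN.\tag{S.2}$$

Now use, in turn, the inequality $e^y-e^x\le(y-x)e^y$, the identity $\mathbb E(Y_{n,m}W_{n-m-1}^2)=0$, the Cauchy–Schwarz inequality, and (S.1)–(S.2):

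$$\begin{aligned}
\mathbb EW_n^2-\mathbb EW_{n-1}^2&\le t\,\mathbb E(X_nW_n^2)\\
&=t\sum_{m\ge0}\mathbb E\big[Y_{n,m}(W_n^2-W_{n-m-1}^2)\big]\\
&\le t\sum_{m\ge0}\big\|Y_{n,m}(W_n+W_{n-m-1})\big\|_2\,\big\|W_n-W_{n-m-1}\big\|_2\\
&\le t\sum_{m\ge0}2r^{m+1}\delta_mN\cdot(m+1)\frac t2AN\ =\ t^2ABN^2.
\end{aligned}\tag{S.3}$$

The termwise expansions are valid because each $W_k$ is bounded. Thus $\max_{k\le n}\mathbb EW_k^2\le(1+t^2AB)\max_{k<n}\mathbb EW_k^2$ for every $n\ge1$, and induction gives

$$\mathbb E\exp(tS_n)\le(1+t^2AB)^n\le\exp(nt^2AB).$$

It remains to bound $A$ and $B$. For any nondecreasing sequence $0=w_{-1}\le w_0\le w_1\le\cdots$, summation by parts gives

$$\sum_{m\ge0}w_m\delta_m=\sum_{m\ge0}(w_m-w_{m-1})\sum_{i\ge m}\delta_i\le\|X_\cdot\|_2(1-\rho)\sum_{m\ge0}w_m\rho^m.$$

Taking $w_m=r^{m+1}$ and $w_m=(m+1)r^{m+1}$ for $m\ge0$, we obtain

$$A\le\frac{1+\sqrt\rho}{\sqrt\rho}\|X_\cdot\|_2,\qquad B\le\frac{1+\sqrt\rho}{\sqrt\rho\,(1-\sqrt\rho)}\|X_\cdot\|_2.$$

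So $AB\le C_\rho\|X_\cdot\|_2^2$, which proves (2.2).

For (2.3), put $v=C_\rho n\|X_\cdot\|_2^2$ and $t=x/(2v+Mx/a)$. Then $t\le a/M$ and $vt\le x/2$, so Markov's inequality gives $\mathbb P(S_n\ge x)\le e^{-tx+vt^2}\le e^{-tx/2}$. ∎

**Proof of Corollary 1.** We first check (2.4). Since $c\le a/8$ and $\log2<1$, we have $C_2\ge8/a$. For $C_1\ge5C_\rho$, it suffices that

$$2(8\vee a)^2/a\ge5(1+e^{-a/2})^3.$$

If $a\le3$, the left side is at least $128/3$ and the right side is at most $40$. If $a>3$, the left side is at least $16$ and the right side is at most $5(5/4)^3<10$.

Since $\log n\ge1$, every $t$ in the corollary satisfies $t\le a/M$. By (2.4), the two asserted upper bounds are at least as large as those in (2.2) and (2.3). ∎

### S2. Proofs for Section 3

**Proof of Theorem 2.** We use the usual monotonicity argument for M-estimators, as in Catoni (2012). Fix $j$, and let

$$\xi_i=\mathbf x_{ij}-\mu_j,\qquad X_i=\varphi_\kappa(\xi_i-u)-\mathbb E\varphi_\kappa(\xi_i-u).$$

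Then $|X_i|\le2\kappa$. Also,

$$|\varphi_\kappa(z)-\varphi_\kappa(z')|^2\le(2\kappa)^{1-\epsilon}|z-z'|^{1+\epsilon},$$

so $\|X_\cdot\|_2^2\le(2\kappa)^{1-\epsilon}D^2$. Because $u\le\kappa/2$,

$$|\mathbb E\varphi_\kappa(\xi_i-u)+u|\le\mathbb E(|\xi_i|-\kappa/2)_+\le(2/\kappa)^\epsilon\sigma^{1+\epsilon}.$$

The left side of (1.1) is nonincreasing in $\theta$. Therefore $\hat\mu_j^H\ge\mu_j+u$ implies $\sum_{i=1}^n\varphi_\kappa(\xi_i-u)\ge0$. By the preceding display and (3.1), this in turn implies

$$S_n\ge s:=2\sqrt{vy}+2by,\qquad\text{where }v=C_\rho n(2\kappa)^{1-\epsilon}D^2,\quad b=2\kappa/a.$$

Since $s^2\ge(4v+2bs)y$, inequality (2.3) bounds the probability of this event by $e^{-y}$. The same argument applied to $-\mathbf x_{ij}$ bounds the other tail. ∎

**Proof of Corollary 2.** In (ii), put $L=(\tau+1)\log p$. In both parts $L\ge1$, so $y=5L/4$ satisfies $2e^{-y}\le2e^{-1/4}e^{-L}$. By Theorem 2 and a union bound, it suffices to verify (3.1) for this $y$.

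(i) The condition on $L$ gives $u\le\kappa/2$. By (2.4), $5C_\rho\le\mathcal C_2^2$ and $a\mathcal C_1^2\ge128$. Hence the three terms on the left of (3.1) are at most

$$\tfrac14\mathcal C_1\sigma^*\ell\sqrt{L/n},\qquad\mathcal C_2D\sqrt{L/n},\qquad\tfrac5{16}\mathcal C_1\sigma^*\ell\sqrt{L/n}.$$

Their sum is at most $u$.

(ii) Take $u=2K_\epsilon\eta^{\epsilon/(1+\epsilon)}=2\kappa\eta\le\kappa/2$. Since $K_\epsilon^{1+\epsilon}=\kappa^{1+\epsilon}\eta$, the condition on $K_\epsilon$ gives

$$2^\epsilon\sigma^{1+\epsilon}\kappa^{-\epsilon}\le\kappa\eta/2,\qquad(2\kappa)^{1-\epsilon}D^2\le2\kappa^2\eta.$$

We also have $L/n=\eta/(\mathcal C_3\ell^2)$, while (2.4) gives $5C_\rho\le2\mathcal C_3$ and $a\mathcal C_3\ge8$. So the left side of (3.1) is at most

$$\kappa\eta\left(\frac12+\frac2\ell+\frac5{8\ell^2}\right).$$

Finally, $\eta\le1/4$ forces $n\ge4\mathcal C_3\ge2C_1>e^2$. Thus $\ell\ge2$, and the last display is at most $u$. ∎

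**Proof of Corollary 3.** Here $G^{1+\epsilon}=\kappa^{1+\epsilon}\eta$ and $aC_\rho\ge a/(1-\rho)\ge1$. The three terms on the left of (3.1) are therefore at most $2\kappa\eta$, $2\sqrt2\,\kappa\eta$ and $4\kappa\eta$. Apply Theorem 2 with $u=9\kappa\eta\le\kappa/2$, and sum over $j$. ∎
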